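# Tight Bounds for Nested Ball Chasing in Banach and Geodesic Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In nested ball chasing, an online player is shown closed balls $B_1\supseteq B_2\supseteq\cdots$ of a metric space and must step into each of them. Its movement is compared with the distance from its starting point to the last ball. Papazov [2023] proved a lower bound polynomial in the dimension for nested *convex bodies* in every norm. The same paper shows that nested *balls* can have infinite deterministic competitive ratio in metric spaces of finite doubling and Assouad dimension. We determine how far these two results extend.

The first does not extend to balls. A Banach space has a finite competitive ratio for nested balls if and only if it is superreflexive. In $\ell_p^d$ the ratio is $\Theta(\min\{d,\log p\})$ for $p\ge2$ and $\Theta(\min\{\log 2d,\log\frac p{p-1}\})$ for $1\le p\le 2$.

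The second does not extend to geodesic spaces. Over geodesic spaces of doubling dimension at most $k$, the worst deterministic ratio is $\Theta(2^k)$ and the worst randomized ratio is $\Theta(k)$. Exponential ratios occur arbitrarily close to Euclidean space, whose own ratio is $O(1)$. For all $d\ge4$ and $D>1$, we construct a geodesic metric on $\mathbb R^d$, within distortion $D$ of the Euclidean one, with deterministic ratio at least $D^{d-1}$. No such metric has ratio above $O(d^{9/2}D^d)$.

## 1 Introduction and Related Work

Fix a metric space $(X,\rho)$ and a starting point $x_0\in X$. At each turn $t=1,\dots,T$ of a chasing problem, an online player learns a set $B_t\subseteq X$ and selects a point $x_t\in B_t$. We consider nested requests $B_1\supseteq\dots\supseteq B_T$, for which the online and offline costs are

$$\mathtt{cost}=\sum_{t=1}^T\rho(x_t,x_{t-1}),\qquad \mathtt{opt}=\rho(x_0,B_T).$$

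An algorithm is $C$-competitive if $\mathtt{cost}\le C\cdot\mathtt{opt}$ for every starting point and request sequence, with no additive term. For a randomized algorithm we use the expected cost on a sequence fixed in advance.

Friedman and Linial [1993] posed the chasing problem for convex requests in $\mathbb R^d$. The nested case was shown to be competitive by Bansal et al. [2018], with better ratios following in [Argue et al., 2019] and [Bubeck et al., 2020]. Bubeck et al. [2019] removed the nestedness assumption, and Argue et al. [2021] and Sellke [2023] obtained linear ratios. The effect of dimension on convex requests is now well understood:

- In every $d$-dimensional norm, the general ratio is at most $d$ [Sellke, 2023] and at least $\Omega(d)$ [Christianson, 2026].
- In $\ell_p^d$, the nested ratio is $\Theta(\max\{\sqrt d,d^{1-1/p}\})$ [Chen et al., 2026].
- In every $d$-dimensional norm, the nested ratio is $\Omega(d^{1/6})$ [Papazov, 2023].

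To study the role of dimension without a linear structure, Papazov replaced convex bodies by closed balls. We write $\bar B(c,r)$ for closed balls, where $r\ge 0$, and $B(c,r)$ for open balls.

**Definition 1.1.** The Nested Ball Chasing (NBC) ratio $\hat R(X)$ is the infimum of all $C$ for which some deterministic algorithm is $C$-competitive on nested sequences of closed balls in $X$. The corresponding infimum over randomized algorithms is $\hat R_{\rm rand}(X)\le\hat R(X)$.

Papazov constructed finite spaces of bounded doubling dimension with $\hat R$ arbitrarily large, and countable spaces of finite Assouad dimension with $\hat R=\infty$. That paper leaves open the problem of finding a condition under which balls can be chased without a linear structure. Two further questions arise from it. Does the lower bound for all norms survive when the requests are balls? Can the disconnected counterexamples be replaced by *geodesic* spaces, in which any two points are joined by a path whose length is their distance? The lower bounds listed above do not address these questions, because their requests are not nested balls.

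**Our Results.** We begin with normed spaces, all of which are real and nonzero. A Banach space is *superreflexive* if every Banach space finitely representable in it is reflexive. Examples are Hilbert space and $L_p$ for $1<p<\infty$.

**Theorem 1.2.** *For a Banach space $X$, the following are equivalent: (i) $X$ is superreflexive; (ii) $\hat R(X)<\infty$; (iii) $\hat R_{\rm rand}(X)<\infty$.*

Thus no lower bound that grows with the dimension holds for nested balls in all norms. Moreover, finiteness of the ratio is an isomorphic invariant, even though renorming changes the family of requests. In finite dimensions we obtain the following tight estimates.

**Theorem 1.3.** *Let $d\ge1$. The following hold with absolute constants, for both $\hat R$ and $\hat R_{\rm rand}$.*

*(a) With $1/p+1/p'=1$,*
$$\hat R(\ell_p^d)=\begin{cases}\Theta(\min\{\log 2d,\ \log p'\}),&1\le p\le2,\\ \Theta(\min\{d,\ \log p\}),&2\le p\le\infty.\end{cases}$$

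*(b) For $D\ge1$, the supremum of $\hat R(X)$ over normed spaces within Banach–Mazur distance $D$ of $\ell_2^d$ is $\Theta(\min\{d,D^2\})$.*

Papazov's $d^{1/6}$ bound rests on the fact that a linear map of distortion $D$ changes the ratio for convex bodies by a factor of at most $D$. The analogous statement for balls is false. For fixed $\varepsilon>0$ and $p=\varepsilon^{-1}\ln d$, the spaces $\ell_p^d$ and $\ell_\infty^d$ are within distortion $e^\varepsilon$, yet their ratios are $\Theta(\log\log d)$ and $\Theta(d)$ as $d\to\infty$.

We then turn to metric spaces. For $\gamma>1$, let $\lambda_\gamma(X)$ be the least number such that every open ball, of any radius $R$, can be covered by that many open balls of radius $R/\gamma$. The doubling dimension is $\log_2\lambda_2(X)$.

**Theorem 1.4.** *(a) If $X$ is geodesic, $\gamma>1$ and $L=\gamma/(\gamma-1)$, then*
$$\hat R(X)\le64L^2\lambda_\gamma(X),\qquad \hat R_{\rm rand}(X)\le 64L^2\bigl(1+\ln\lambda_\gamma(X)\bigr).$$

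*(b) For every $n\ge2$ there is a finite metric graph $G$ with $\lambda_2(G)=O(n)$ and $\hat R(G)\ge n$.*

*Consequently, over geodesic spaces of doubling dimension at most $k$, where $k\ge2$, the supremum of $\hat R$ is $\Theta(2^k)$ and the supremum of $\hat R_{\rm rand}$ is $\Theta(k)$.*

A space has finite Assouad dimension exactly when it is doubling. Hence part (a) shows that neither of Papazov's counterexamples can be made geodesic, and it supplies the condition sought in that paper for nested requests. Finite metric graphs have Assouad dimension $1$, so part (b) shows that the Assouad dimension alone still gives no numerical bound.

Our last theorem shows that an arbitrarily small perturbation of Euclidean space can raise the deterministic ratio from constant to exponential.

**Theorem 1.5.** *For every $d\ge4$ and $D>1$ there is a geodesic metric $\rho$ on $\mathbb R^d$ with*
$$\|x-y\|_2\le\rho(x,y)\le D\|x-y\|_2\qquad\text{and}\qquad\hat R(\mathbb R^d,\rho)\ge D^{d-1}.$$
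*Every geodesic metric satisfying these distortion bounds has $\hat R=O(d^{9/2}D^d)$.*

Several of our ideas have precedents. From [Papazov, 2023] we take the device of providing one center for each set of surviving locations and evicting the player's location. The additional task is to realize it in a geodesic space, where the player can retreat into the interior of a request. The random signs in Lemma 3.1 follow the hypercube argument of Friedman and Linial, and the hypothesis of that lemma is a form of sequential fat-shattering [Rakhlin et al., 2015]. Lemma 4.1 is a margin argument in the tradition of [Novikoff, 1962]. In Hilbert space it is close to the finite-length property of sequences that are Fejér monotone with respect to a ball [Bauschke and Combettes, 2011, Chapter 5]. The randomized rule in Theorem 1.4 uses the harmonic-sum argument for uniform metrics [Borodin et al., 1992].

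In related directions, Argue et al. [2020] prove dimension-free ratios for well-conditioned convex functions, and Srebro et al. [2011] connect regret bounds with uniformly convex renorming. Unbounded increasing sequences of balls have been used to study the geometry of dual norms; see [Bandyopadhyay et al., 2003].

## 2 Preliminaries

The three elementary lemmas of this section are proved in Appendix A. The first is the usual guess-and-double reduction, as in [Bansal et al., 2018].

**Lemma 2.1.** *Suppose that for every $x_0\in X$ and $a>0$, some deterministic algorithm starting at $x_0$ pays at most $Ma$ on every nested sequence of balls with $0<\rho(x_0,B_t)<a$ for all $t$. Then $\hat R(X)\le8M$. The same holds for randomized algorithms and $\hat R_{\rm rand}$.*

**Lemma 2.2.** *In a normed space, $\bar B(c',r')\subseteq\bar B(c,r)$ if and only if $\|c-c'\|\le r-r'$. If the balls $B_t=\bar B(c_t,r_t)$ are nested and $\|c_t\|\le r_t+1$, then the points $y_t=c_t/(1+r_t)$ satisfy*
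$$y_t\in B_t,\qquad\|y_t\|\le1,\qquad\sum_{t\ge s}\|y_{t+1}-y_t\|\le2\ln(1+r_s).$$

**Lemma 2.3.** *For $d\ge2$, a cap of angular radius $\beta<\pi/2$ in $S^{d-1}$ has normalized measure at most $\frac12\sin^{d-1}\beta$.*

The modulus of convexity of a norm $N$ is
$$\delta_N(\varepsilon)=\inf\{1-N(x+y)/2:\ N(x),N(y)\le1,\ N(x-y)\ge\varepsilon\}.$$
The norm is uniformly convex if $\delta_N(\varepsilon)>0$ for all $\varepsilon\in(0,2]$. We write $\delta_X$ for the modulus of the given norm of $X$. We will use the following published results.

**Theorem 2.4.**

*(a) [Enflo, 1972] Every superreflexive space has an equivalent uniformly convex norm.*

*(b) [James, 1972; Schäffer and Sundaresan, 1970; see Wenzel, 1997, Theorem 1] If a Banach space is not superreflexive, then for all $m\in\mathbb N$ and $\eta>0$ its unit ball contains $z_1,\dots,z_m$ with*
$$\Bigl\|\sum_{i\le k}z_i-\sum_{i>k}z_i\Bigr\|\ge m-\eta\qquad(1\le k\le m).$$

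*(c) [Ball et al., 1994] For $1<q\le2$, we have $\delta_{\ell_q^d}(\varepsilon)\ge(q-1)\varepsilon^2/8$.*

*(d) [Rogers, 1963] A Euclidean ball of radius $R>1$ in $\mathbb R^d$ can be covered by $O(d^{5/2}R^d)$ closed unit balls.*

## 3 Lower Bounds in Normed Spaces

All lower bounds in this section come from one construction. For $\sigma\in\{\pm1\}^n$, let $\sigma|_k$ be its prefix of length $k$.

**Lemma 3.1.** *Let $u_\sigma$, for $\sigma\in\{\pm1\}^n$, be vectors of norm at most $1$ in a normed space $X$. For each sign string $v$ of length less than $n$, let $f_v$ be a functional of norm at most $1$. Suppose that, for some $\eta\ge0$,*
$$\sigma_kf_{\sigma|_{k-1}}(u_\sigma)\ge1-\eta\qquad\text{for all }\sigma\text{ and all }1\le k\le n.$$
*Then $\hat R_{\rm rand}(X)\ge n-2^n\eta$.*

*Proof.* For a string $v$ of length $k$, set
$$c_v=\sum_{\sigma:\ \sigma|_k=v}u_\sigma,\qquad r_v=2^{n-k}-1,\qquad B_v=\bar B(c_v,r_v).$$
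If $v'$ extends $v$ by one sign, then $c_v-c_{v'}$ is a sum of $2^{n-k-1}=r_v-r_{v'}$ vectors of norm at most $1$. Hence $B_{v'}\subseteq B_v$.

Start at $0$, draw $\sigma$ uniformly, and request $B_{\sigma|_1},\dots,B_{\sigma|_n}$. The last request is $\{u_\sigma\}$, so $\mathtt{opt}\le1$. Consider an algorithm with finite expected cost, and write $f=f_{\sigma|_{k-1}}$. Since $x_k\in B_{\sigma|_k}$,
$$\sigma_kf(x_k)\ge2^{n-k}(1-\eta)-(2^{n-k}-1)=1-2^{n-k}\eta .$$
The sign $\sigma_k$ is independent of the pair $(f,x_{k-1})$, so $\mathbb E[\sigma_kf(x_{k-1})]=0$. Therefore $\mathbb E\|x_k-x_{k-1}\|\ge1-2^{n-k}\eta$. Summing over $k$ proves the lemma. ∎

**Spaces That Are Not Superreflexive.** Apply Theorem 2.4(b) with $m=2^n$ and $\eta=2^{-n}$. Let $\phi_k$ be a unit functional that norms $\sum_{i\le k}z_i-\sum_{i>k}z_i$. Each of the $m$ terms contributes at most $1$, so each contributes at least $1-\eta$. That is, $\phi_k(z_i)\ge1-\eta$ for $i\le k$, and $-\phi_k(z_i)\ge1-\eta$ for $i>k$.

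List $\{\pm1\}^n$ lexicographically with $+1$ before $-1$, and let $u_\sigma=z_i$ when $\sigma$ is the $i$-th string. Let $f_v=\phi_k$, where $k$ is the position of the last string beginning with $(v,+1)$. Lemma 3.1 gives $\hat R_{\rm rand}(X)\ge n-1$ for every $n$. This proves (iii)⇒(i) in Theorem 1.2.

**The Spaces $\ell_p^d$.** For $p\ge2$, let $n=\min\{d,\lfloor\log_2p\rfloor\}$, with $n=d$ when $p=\infty$. Place $u_\sigma=n^{-1/p}\sigma$ in the first $n$ coordinates, and let $f_v$ be coordinate number $|v|+1$. We may take $\eta=(\ln n)/p$. The ratio is then at least $n-\ln n\ge n/2$, and at least $d$ when $p=\infty$.

For $p\le2$ and $d\ge2$, let $n=\lfloor\log_2\min\{d,p'\}\rfloor$. Index $2^n$ of the coordinates by sign strings, and put
$$u_\sigma=e_\sigma,\qquad f_v(x)=2^{-n/p'}\sum_{\tau\in\{\pm1\}^n}\tau_{|v|+1}\,x_\tau .$$
These functionals have norm $1$, and we may take $\eta=n(\ln2)/p'$. The ratio is at least $(1-\ln2)n$. For $d=1$ the trivial bound $1$ suffices.

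**Norms Close to Euclidean.** Let $n=\min\{d,\lfloor D^2\rfloor\}$. The space $\ell_\infty^n\oplus_2\ell_2^{d-n}$ is within distance $\sqrt n\le D$ of $\ell_2^d$. The construction for $\ell_\infty^n$ applies in it and gives ratio at least $n$. All lower bounds in Theorem 1.3 are now proved.

## 4 Dimension-Free Upper Bounds in Normed Spaces

By Lemma 2.1, translation and scaling, it suffices to bound the cost of a player that starts at $0$ and receives nested balls $B_t=\bar B(c_t,r_t)$ with
$$r_t<\|c_t\|<r_t+1 .$$
We assume this throughout the section and write $y_t=c_t/(1+r_t)$. Lemma 2.2 handles the requests of small radius, so the task is to serve the large ones.

**Lemma 4.1.** *Let $X$ be a Banach space with a uniformly convex norm $N$ satisfying $N\le\|\cdot\|\le DN$. Then*
$$\hat R(X)=O\!\left(\frac{D\ln(2D)}{\delta_N(1/(2D))}\right).$$
*If $N$ comes from an inner product, then $\hat R(X)\le72D^2$.*

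*Proof.* While $r_t\ge1$, let $K_t=\bar B(c_t,r_t-1)$. These sets are nested by Lemma 2.2, and each contains a point of norm less than $2$. Whenever its position is outside $B_t$, the player moves to the point of $K_t$ that minimizes $N$. This point exists by uniform convexity and completeness.

Let $z_0=0,z_1,\dots,z_m$ be the successive positions. Then $N(z_i)\le2$ and $\|z_i\|\le2D$. Each move goes from outside $B_t$ into $K_t$, so $\|z_{i+1}-z_i\|>1$. For $i\ge1$, the segment $[z_i,z_{i+1}]$ lies in the convex set over which $z_i$ minimizes $N$.

Put $\delta=\delta_N(1/(2D))$. For $i\ge1$, the vectors $z_i/N(z_{i+1})$ and $z_{i+1}/N(z_{i+1})$ lie in the $N$-unit ball, at $N$-distance at least $1/(2D)$. Thus
$$N(z_i)\le N\!\left(\frac{z_i+z_{i+1}}2\right)\le(1-\delta)N(z_{i+1}).$$
Since $N(z_1)>1/D$, we get $m\le1+\ln(2D)/\delta$. Each move costs at most $4D$.

If $N$ comes from an inner product, minimality gives, for all $i\ge0$,
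$$N(z_{i+1})^2-N(z_i)^2\ge N(z_{i+1}-z_i)^2\ge\|z_{i+1}-z_i\|/D^2 .$$
In that case the moves cost at most $4D^2$ in total.

Once $r_t<1$, the player follows $y_t$, at an additional cost of at most $2D+1+2\ln2\le5D$. Lemma 2.1 gives both conclusions. ∎

Together with Theorem 2.4(a), this proves (i)⇒(ii) in Theorem 1.2. The implication (ii)⇒(iii) is immediate, so Theorem 1.2 is proved.

When the given norm or its dual is itself uniformly convex, a single point serves all large requests. This makes the dependence on the modulus logarithmic.

**Lemma 4.2.** *If $\delta=\max\{\delta_X(1/2),\delta_{X^*}(1/2)\}>0$, then $\hat R(X)=O(\log(2/\delta))$.*

*Proof.* Let $R=20/\delta$ and $\eta=1/(1+R)<\delta/20\le1/20$. We claim that $4y_1\in B_t$ whenever $r_t\ge R$.

Let $f$ be a unit functional with $f(c_1)=\|c_1\|>r_1$. By Lemma 2.2,
$$f(c_t)\ge f(c_1)-(r_1-r_t)>r_t .$$
Since $r_1\ge r_t\ge R$, both $f(y_1)$ and $f(y_t)$ exceed $1-\eta$.

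Suppose that $4y_1\notin B_t$, and take a unit functional $g$ with $g(c_t-4y_1)>r_t$. From $g(c_t)<r_t+1$ we obtain $g(y_1)<1/4$. From $g(c_t)>r_t-4$ we obtain $g(y_t)>1-5\eta$. It follows that
$$\|y_t-y_1\|\ge g(y_t-y_1)>\tfrac12,\qquad\tfrac12\|y_t+y_1\|\ge\tfrac12f(y_t+y_1)>1-\eta,$$
$$\|f-g\|\ge(f-g)(y_1)>\tfrac12,\qquad\tfrac12\|f+g\|\ge\tfrac12(f+g)(y_t)>1-3\eta .$$
Both $\delta_X(1/2)$ and $\delta_{X^*}(1/2)$ are therefore below $3\eta<\delta$. This contradiction proves the claim.

The player stays at $4y_1$ while $r_t\ge R$ and follows $y_t$ afterwards. It pays at most $9+2\ln(1+R)$. ∎

We can now finish the proof of Theorem 1.3. Sellke's algorithm gives $\hat R\le d$ in every $d$-dimensional norm. With Lemma 4.1, this proves part (b).

For $1<p<\infty$, apply Theorem 2.4(c) to whichever of $\ell_p^d$ and $\ell_{p'}^d$ has exponent at most $2$. Lemma 4.2 then gives $\hat R(\ell_p^d)=O(\log\max\{p,p'\})$.

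Finally, for $1\le p\le2$, let $q=\max\{p,\,1+1/(1+\ln d)\}$. Then $\|x\|_q\le\|x\|_p\le e\|x\|_q$. Lemma 4.1 with $N=\|\cdot\|_q$ and Theorem 2.4(c) give $\hat R(\ell_p^d)=O(\log2d)$, which completes part (a).

## 5 Tight Bounds for Geodesic Spaces of Fixed Doubling Dimension

*Proof of Theorem 1.4(a).* Let $\lambda=\lambda_\gamma(X)$, which we may assume finite. By Lemma 2.1 and scaling, we may assume that every request $\bar B(c_t,r_t)$ meets $B(x_0,1)$. If a request has several representations as a ball, fix any one.

Put $s_k=L\gamma^{-k}$, so that $s_1=L-1$. Radii of nested balls need not decrease in a metric space, so we use $\bar r_t=\min_{s\le t}r_s$. Turn $t$ belongs to stage $0$ if $\bar r_t\ge s_1$, and to stage $k\ge1$ if $s_{k+1}\le\bar r_t<s_k$. If $\bar r_t=0$, the request is a single point, and the player goes there and never moves again.

**A Hitting Set for Each Stage.** At the start of stage $k$ we choose a set $P_k$ of at most $\lambda$ points that meets every request of the stage.

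For $k=0$, cover $B(x_0,L)$ by at most $\lambda$ open balls of radius $s_1$, each of which meets it. Let $P_0\subseteq B(x_0,2L)$ be their centers. Given a request of stage $0$, let $y$ lie on a geodesic from $c_t$ to $x_0$, at distance $\min\{r_t-s_1,\rho(c_t,x_0)\}$ from $c_t$. Since $\rho(c_t,x_0)<r_t+1$, we have $y\in B(x_0,L)$. The request contains $\bar B(y,s_1)$, and hence a point of $P_0$.

For $k\ge1$, the first request $\bar B(c,r)$ of the stage has $r<s_k$. Cover $B(c,s_k)$ by at most $\lambda$ open balls of radius $s_{k+1}$, and let $P_k$ be their centers. Every request of the stage has its center in $\bar B(c,r)$ and radius at least $s_{k+1}$, so it meets $P_k$.

**Bounding the Movement.** The player orders $P_k$ and always occupies its first point lying in the current request. By nestedness it never returns to a point it has left during the stage. It therefore takes at most $\lambda$ positions per stage.

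Leaving a position taken in stage $k\ge1$ costs at most $2s_k$, because all later positions lie in the first request of that stage. Every position lies either in $P_0$ or in a ball of radius less than $s_1$ that meets $B(x_0,1)$. So every position is within $2L$ of $x_0$, and each of the other moves costs at most $4L$. The total is at most
$$4L(\lambda+1)+2\lambda\sum_{k\ge1}s_k=4L(\lambda+1)+2\lambda L(L-1)\le8L^2\lambda .$$

For the randomized bound, order each $P_k$ uniformly at random. Name its points $p_1,p_2,\dots$ by decreasing time of exit from the requests, breaking ties in a fixed way. The point $p_i$ can be occupied only if it precedes $p_1,\dots,p_{i-1}$ in the random order, which has probability $1/i$. Thus $\lambda$ may be replaced by $1+\ln\lambda$ in the expected cost. Lemma 2.1 finishes the proof. ∎

*Proof of Theorem 1.4(b).* We attach $n$ spokes to the starting point. For every nonempty $S\subseteq[n]$, we provide a center whose shortest paths to the starting point use exactly the spokes in $S$. These paths are routed through a grid, which keeps the doubling constant small.

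**Defining the Graph.** All edges have length $1$, and their interior points belong to the space. We build rows $h=1,2,\dots$ of vertices $(i,h)$, where $1\le i\le2^n-1$. Consecutive vertices in a row are joined. Each row is labelled bijectively by the nonempty subsets of $[n]$, the first row arbitrarily. Every vertex in row $h+1$ is joined to the vertex with the same label in row $h$. A new row is produced by one of two operations:

- A *swap* exchanges two adjacent labels.
- A *link* $(S,T)$, for adjacent labels with $T\subsetneq S$, keeps the labelling and adds an edge from $S$ in the new row to $T$ in the previous row.

Process the sets $S$ in order of nondecreasing size. For each nonempty $T\subsetneq S$, use swaps to make $S$ and $T$ adjacent, and then link them. Let $c_S$ be the vertex labelled $S$ in the top row at the moment $S$ is finished. In particular, each $c_{\{j\}}$ lies in row $1$.

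Call the resulting graph $G_0$. To obtain $G$, add a vertex $o$ of height $0$ and join it to each $c_{\{j\}}$ by an edge, called spoke $j$. We write $h(v)$ for the height of a vertex $v$.

**Bounding the Doubling Constant.** The degrees in $G_0$ are at most $8$. Each edge changes each coordinate by at most $1$, and $(i,h+1)$ is within distance $2$ of $(i,h)$. Hence the $G_0$-distance between vertices lies between their $\ell_\infty$ distance and three times that distance.

It follows that $\lambda_2(G_0)$ is bounded by an absolute constant. Indeed, a ball of radius $R\le20$ meets $O(1)$ edges, each in at most three intervals of length at most $2R$. For $R>20$, the vertices within distance $1/2$ of the ball lie in $O(1)$ coordinate boxes of side $R/10$. One ball of radius $R/2$ per box then suffices.

A ball of radius $R$ in $G$ meets $G_0$ inside a union of at most $n+1$ balls of $G_0$ of radius $R$, centered at its own center and at the vertices $c_{\{j\}}$. It meets each spoke in at most three intervals of length at most $2R$. Therefore $\lambda_2(G)=O(n)$.

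**The Nested Requests.** Let $\varepsilon=1/n$ and $B_S=\bar B(c_S,h(c_S)-\varepsilon)$. For nonempty $T\subsetneq S$, there is a path from $c_S$ to $c_T$ that descends at every edge: follow label $S$ to the link $(S,T)$, and then follow label $T$. Hence $B_T\subseteq B_S$. Also, for $j\in S$, the ball $B_S$ contains the point of spoke $j$ at distance $\varepsilon$ from $o$.

Labels can only shrink along a descending path. So for $j\notin S$, no descending path joins $c_S$ to $c_{\{j\}}$. Distances between vertices are integers, and thus $\rho(c_S,c_{\{j\}})\ge h(c_S)$. We also have $\rho(c_S,o)\ge h(c_S)$. Consequently $o$ and every point of a spoke $j\notin S$ are at distance at least $\varepsilon$ from $B_S$.

**Bounding the Competitive Ratio.** Start at $o$ with $S=[n]$, and request $B_S$. If the player answers outside the spokes, it has paid at least $1=n\varepsilon$, and we stop. Otherwise it answers on a spoke $j\in S$. Remove $j$ from $S$, and repeat as long as $S$ is nonempty. If we never stop early, there are $n$ requests, each costing at least $\varepsilon$. In both cases $\mathtt{opt}=\varepsilon$, so $\hat R(G)\ge n$. ∎

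The deterministic part of the last assertion of Theorem 1.4 follows from (a) and (b). The randomized part follows from (a) and the space $\ell_\infty^d$, which has $\lambda_2\le3^d$ and $\hat R_{\rm rand}\ge d$ by Section 3.

## 6 Exponential Competitive Ratio Arbitrarily Close to Euclidean Space

*Proof of Theorem 1.5.* Write $|x|=\|x\|_2$. We first prove the upper bound. Take $\gamma=1+1/d$. A $\rho$-ball of radius $R$ lies in a Euclidean ball of radius $R$. A closed Euclidean ball of radius $R/(\gamma^2D)$ lies in an open $\rho$-ball of radius $R/\gamma$. Theorem 2.4(d) therefore gives $\lambda_\gamma=O(d^{5/2}D^d)$, and Theorem 1.4(a) applies with $L=d+1$.

For the lower bound, we draw the lattice of subsets in $\mathbb R^d$ using nearly radial tracks, and we make travel along the tracks slightly cheaper than travel elsewhere. Near the origin, each request will be confined to a union of cones, one for each surviving direction. A single point lies in too few of these cones to protect the player.

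**Choosing the Directions.** Choose $E\in(1,D)$ with $2E^{d-1}>D^{d-1}$, and let $\alpha=\arcsin(1/E)$. Choose $\beta\in(\alpha,\pi/2)$ with $\frac12\sin^{d-1}\beta\le D^{-(d-1)}$. Take unit vectors $\theta_1,\dots,\theta_n$ such that every unit vector makes an angle less than $\beta-\alpha$ with one of them. Put $m=\lceil D^{d-1}\rceil$.

If some caps of radius $\alpha$ cover all the $\theta_j$, then the concentric caps of radius $\beta$ cover the sphere. By Lemma 2.3,
$$\text{fewer than $m$ closed caps of radius $\alpha$ cannot cover }\{\theta_1,\dots,\theta_n\}.\tag{1}$$

Choose a unit vector $\theta_S$ for every nonempty $S\subseteq[n]$, with $\theta_{\{j\}}=\theta_j$. Since $d\ge4$, a small generic perturbation makes every collection of at most four of these vectors linearly independent. By compactness, it preserves the covering property of the $\theta_j$.

**Defining the Metric.** Fix $K\ge2$ so large that $\sqrt{1+\pi^2/\ln^2K}\le D/E$. Define the *hubs* $c_S=K^{|S|}\theta_S$. There are two kinds of *tracks*:

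- The segment from $0$ to $c_{\{j\}}$ is a track, called spoke $j$.
- For $\emptyset\ne T\subset S$ with $|S|=|T|+1$, the curve $u\mapsto K^{|T|+u}\omega(u)$, $u\in[0,1]$, is a track. Here $\omega$ is the shorter great-circle arc from $\theta_T$ to $\theta_S$, traversed at constant speed.

Along each track, $|x|$ is strictly increasing. By the choice of $K$, arc length along a track is at most $D/E$ times the change in $|x|$.

Distinct tracks meet only at common endpoints. To see this, note that the norm of an interior point determines the sizes of the sets defining its track, and differs from the norm of every endpoint. Its direction then determines the sets themselves, by linear independence.

Allow a step between any two points $y,z$ at cost $E|y-z|$. If $y$ and $z$ lie on a common track, also allow a step at cost $\bigl||y|-|z|\bigr|$. Let $\rho_0(x,y)$ be the infimum of the costs of finite chains of steps from $x$ to $y$. Then
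$$(E/D)\,|x-y|\le\rho_0(x,y)\le E\,|x-y| .$$
So $\rho=(D/E)\rho_0$ is a metric with the required distortion. Scaling does not affect the competitive ratio, and we continue with $\rho_0$.

A step can be subdivided at any fraction of its cost without changing the total. Cutting nearly optimal chains in half gives approximate midpoints, and compactness gives exact midpoints. A complete metric space with midpoints is geodesic, so $\rho_0$ is geodesic.

The definition also gives the following criterion. A function $F$ is $1$-Lipschitz for $\rho_0$ provided that
$$F\text{ is $E$-Lipschitz for }|\cdot|,\quad\text{and}\quad|F(y)-F(z)|\le\bigl||y|-|z|\bigr|\text{ on each track.}\tag{2}$$
In particular, $\rho_0(0,x)\ge|x|$.

**Confining the Requests to Cones.** For nonempty $S\subseteq[n]$, let
$$g_S(x)=\max\Bigl\{0,\ \max_{j\in S}\ \sup_{s\ge0}\bigl(s-E|x-s\theta_j|\bigr)\Bigr\}.$$
The triangle inequality gives
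$$s-E|x-s\theta_j|\le|x|-(E-1)|x-s\theta_j| .$$
Hence $0\le g_S(x)\le|x|$, and $g_S(\theta_i)<1$ for $i\notin S$. The function $g_S$ is $E$-Lipschitz and positively homogeneous, and $g_S(\theta_j)=1$ for $j\in S$. If $x$ makes an angle of at least $\alpha$ with $\theta_j$, then $|x-s\theta_j|\ge s\sin\alpha=s/E$. Thus
$$g_S(x)=0\quad\text{if $x=0$, or if $\angle(x,\theta_j)\ge\alpha$ for all $j\in S$.}\tag{3}$$

*Claim. There is $\kappa\in(0,1]$ such that, for every nonempty $S$, some function $F_S$ satisfying (2) has $F_S(c_S)=|c_S|$ and equals $g_S$ on $\{|x|\le\kappa\}$.*

To prove the claim, let $\Gamma$ be the set of points on tracks with $|x|\ge1$. Define $w_S:\Gamma\to[0,1]$ as follows. At a hub $c_T$, let $w_S=0$ if $T\subseteq S$, and $w_S=1$ otherwise. On each spoke, let $w_S$ be constant. On every other track, interpolate by a nondecreasing piecewise linear function of $|x|$ that is constant near both ends. This is possible because whenever the outer hub of a track has value $0$, so does the inner hub.

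The function $w_S$ is constant near each hub, and every other point of $\Gamma$ has a neighborhood meeting only one track. So $w_S$ is locally Lipschitz on the compact set $\Gamma$, and hence Lipschitz. Let $\Lambda\ge1$ bound, for all $S$, both its Euclidean Lipschitz constant and its slopes as a function of $|x|$. Choose $\kappa>0$ with
$$\kappa\Lambda\le\min\{1,E-1\},\qquad\kappa\le1-g_S(\theta_i)\quad\text{for all $S$ and all }i\notin S.$$

Let $A$ be the union of the closed Euclidean unit ball and the spokes. Define
$$F_S(x)=\begin{cases}\max\{g_S(x),\,|x|-\kappa\},&x\in A,\\ |x|-\kappa w_S(x),&x\in\Gamma.\end{cases}$$
The overlap $A\cap\Gamma$ consists of the points of spokes with $|x|\ge1$. On a spoke $j\in S$, both formulas give $|x|$. On a spoke $i\notin S$, both give $|x|-\kappa$, because there $g_S(x)\le(1-\kappa)|x|\le|x|-\kappa$. So $F_S$ is well defined.

It is $E$-Lipschitz on $A$, and also on $\Gamma$ since $1+\kappa\Lambda\le E$. If $x\in A\setminus\Gamma$ and $y\in\Gamma\setminus A$, then $|x|\le1$ and $|y|\ge K\ge2$. Since $|z|-\kappa\le F_S(z)\le|z|$ throughout $A\cup\Gamma$,
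$$|F_S(x)-F_S(y)|\le|x-y|+\kappa\le E|x-y| .$$
Thus $F_S$ is $E$-Lipschitz on $A\cup\Gamma$. McShane's formula $x\mapsto\inf_{y\in A\cup\Gamma}\,(F_S(y)+E|x-y|)$ extends it to an $E$-Lipschitz function on $\mathbb R^d$.

On a spoke, $F_S$ is the maximum of two affine functions of $|x|$ with slopes in $[0,1]$. On any other track, its slopes as a function of $|x|$ lie in $[1-\kappa\Lambda,1]\subseteq[0,1]$. So (2) holds. Finally, $w_S(c_S)=0$, and $F_S=g_S$ when $|x|\le\kappa$. The claim is proved.

**The Nested Requests.** Let $\varepsilon=\kappa/m$, and let $B_S$ be the closed $\rho_0$-ball with center $c_S$ and radius $|c_S|-\varepsilon$. For $\emptyset\ne T\subseteq S$, travelling inward along tracks gives $\rho_0(c_S,c_T)\le|c_S|-|c_T|$. Hence $B_T\subseteq B_S$. In the same way, $\varepsilon\theta_j\in B_S$ for $j\in S$, and so $\rho_0(0,B_S)\le\varepsilon$.

The function $F_S$ is $1$-Lipschitz for $\rho_0$ and equals $|c_S|$ at $c_S$, so $F_S\ge\varepsilon$ on $B_S$. The claim now yields
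$$\rho_0(x,B_S)\ge\varepsilon\qquad\text{whenever }|x|\le\kappa\text{ and }g_S(x)=0.\tag{4}$$

**Bounding the Competitive Ratio.** Fix a deterministic algorithm starting at $x_0=0$, and let $S_1=[n]$. At turn $t\le m$, request $B_{S_t}$. The answer $x_t$ is nonzero by (3) and (4). If $|x_t|>\kappa$, the player has paid more than $\kappa=m\varepsilon$, and we stop. Otherwise, set
$$S_{t+1}=\{j\in S_t:\ \angle(x_t,\theta_j)>\alpha\}.$$
By (1), the sets $S_1,\dots,S_m$ are all nonempty. If we never stop early, (3) and (4) show that each of the $m$ requests costs at least $\varepsilon$.

In both cases $\mathtt{cost}\ge m\varepsilon$, while $\mathtt{opt}=\varepsilon$. Therefore $\hat R(\mathbb R^d,\rho)\ge m\ge D^{d-1}$. ∎

## References

C. J. Argue, S. Bubeck, M. B. Cohen, A. Gupta, and Y. T. Lee. A nearly-linear bound for chasing nested convex bodies. *SODA*, 2019.

C. J. Argue, A. Gupta, and G. Guruganesh. Dimension-free bounds for chasing convex functions. *COLT*, 2020.

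C. J. Argue, A. Gupta, Z. Tang, and G. Guruganesh. Chasing convex bodies with linear competitive ratio. *J. ACM*, 68(5), 2021.

K. Ball, E. A. Carlen, and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 115:463–482, 1994.

P. Bandyopadhyay, V. P. Fonf, B.-L. Lin, and M. Martín. Structure of nested sequences of balls in Banach spaces. *Houston J. Math.*, 29:173–193, 2003.

N. Bansal, M. Böhm, M. Eliáš, G. Koumoutsos, and S. W. Umboh. Nested convex bodies are chaseable. *SODA*, 2018.

H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

A. Borodin, N. Linial, and M. E. Saks. An optimal on-line algorithm for metrical task system. *J. ACM*, 39(4):745–763, 1992.

S. Bubeck, Y. T. Lee, Y. Li, and M. Sellke. Competitively chasing convex bodies. *STOC*, 2019.

S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

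Z. Chen, Y. Liang, and X. Wang. Chasing nested convex bodies optimally. arXiv:2612.21049, 2026.

N. Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.

P. Enflo. Banach spaces which can be given an equivalent uniformly convex norm. *Israel J. Math.*, 13:281–288, 1972.

J. Friedman and N. Linial. On convex body chasing. *Discrete Comput. Geom.*, 9:293–321, 1993.

R. C. James. Some self-dual properties of normed linear spaces. *Annals of Mathematics Studies*, 69:159–175, 1972.

A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

H. Papazov. The role of dimension in the online chasing problem. arXiv:2307.09350, 2023.

A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields*, 161:111–153, 2015.

C. A. Rogers. Covering a sphere with spheres. *Mathematika*, 10:157–164, 1963.

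J. J. Schäffer and K. Sundaresan. Reflexivity and the girth of spheres. *Math. Ann.*, 184:163–168, 1970.

M. Sellke. Chasing convex bodies optimally. *Geometric Aspects of Functional Analysis: Israel Seminar 2020–2022*, 313–335. Springer, 2023.

N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. *NIPS*, 2011.

J. Wenzel. Superreflexivity and J-convexity of Banach spaces. *Acta Math. Univ. Comenianae*, 66:135–147, 1997.

## A Proofs of the Preliminary Lemmas

*Proof of Lemma 2.1.* Stay at $x_0$ as long as it is feasible. After that, the distance $\rho(x_0,B_t)$ is positive and nondecreasing. For $k\in\mathbb Z$, let phase $k$ consist of the turns at which this distance lies in $[2^{k-1},2^k)$. In phase $k$, follow a fresh copy of the given algorithm, started at $x_0$ with $a=2^k$.

By the triangle inequality, we may charge for a return to $x_0$ after each phase. Phase $k$ then costs at most $2M2^k$. If the last phase is $k$, the total is at most $4M2^k\le8M\cdot\mathtt{opt}$. The same calculation applies to expected costs. ∎

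*Proof of Lemma 2.2.* If $\|c-c'\|\le r-r'$, the inclusion follows from the triangle inequality. Conversely, choose a unit vector $e$ with $c'-c=\|c'-c\|e$. The point $c'+r'e$ lies in $\bar B(c',r')$ and is at distance $\|c'-c\|+r'$ from $c$. So the inclusion forces $\|c'-c\|+r'\le r$.

The assumption $\|c_t\|\le1+r_t$ gives $\|y_t\|\le1$ and $\|c_t-y_t\|=r_t\|y_t\|\le r_t$. Moreover,
$$y_{t+1}-y_t=\frac{(c_{t+1}-c_t)+(r_t-r_{t+1})\,y_{t+1}}{1+r_t}.$$
Therefore
$$\|y_{t+1}-y_t\|\le2\,\frac{r_t-r_{t+1}}{1+r_t}\le2\ln\frac{1+r_t}{1+r_{t+1}},$$
and the sum telescopes. ∎

*Proof of Lemma 2.3.* The measure of the cap is
$$\frac{\int_0^\beta\sin^{d-2}t\,dt}{2\int_0^{\pi/2}\sin^{d-2}u\,du}.$$
Substitute $\sin t=\sin\beta\,\sin u$ in the numerator. Since $t\le u$, we have $dt=\sin\beta\,(\cos u/\cos t)\,du\le\sin\beta\,du$. The numerator is therefore at most $\sin^{d-1}\beta\int_0^{\pi/2}\sin^{d-2}u\,du$. ∎
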